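# How Large Must the Global Model Be? Broadcast Limits of Personalization in Two-Level Bayesian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-FL (Chen et al., 2022) relies on a property of the two-level Gaussian model with known variances: each of $M$ clients can recover its Bayes-optimal parameter from its own data and one global model. We study how much the server must broadcast when the noise remains Gaussian but the client population is non-Gaussian or has unknown variance.

For scalar location populations with equal or generic noise variances, exact recovery from a continuous broadcast takes one number if the population is Gaussian and at least $\lfloor M/2\rfloor$ numbers otherwise. A two-cluster example attains this bound within two.

For approximate recovery, we assume a bounded global parameter and noise variances that stay in a compact positive range and have a limiting distribution. For every fixed non-Gaussian scalar population and fixed $k\ge1$, the best error of a continuous $k$-number broadcast is of order $M^{-k-1/2}$, if the guarantee must survive moving each observation by $M^{-1/2}$. With no continuity or stability requirement, this error costs $\frac12(k^2+k+1)\log_2M+O(1)$ bits. We also give matching bounds for rotation-invariant non-Gaussian populations in any fixed dimension, and for Gaussian populations of unknown variance with infinitely many limiting noise levels.

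## 1 Introduction

In much of personalized federated learning (FL), clients learn about each other only through a shared global model. Chen et al. (2022) gave this design a statistical basis. They took a client's posterior mean given all the data, which they call *FL-optimal*, as the limit of personalization. In a scalar Gaussian hierarchy with known variances, this target is a function of the client's data and a precision-weighted global mean. Their Proposition 3.1 bounds the distance of Self-FL from the target after $t$ rounds by $Cq^t+O_p(M^{-1/2})$, under a contraction assumption.

Their practical algorithm goes beyond that model. It treats the inter-client variance as unknown, is run on populations that need not be Gaussian, and replaces covariance matrices by traces. It still shares only a global model and a few scalars. This raises two questions.

*(Q1) For which populations can a global model carry everything that the clients need from each other?*

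*(Q2) When it cannot, how close can any algorithm come to the FL-optimal parameters, and what is gained by broadcasting more?*

### 1.1 Contributions

First, we answer Q1 for scalar location populations with equal or generic noise variances (Theorem 3.1). The exact broadcast dimension jumps from $1$ for Gaussian populations to at least $\lfloor M/2\rfloor$ for all others. Gaussian quadrature shows that the factor $1/2$ is sharp. In the Gaussian model with unknown inter-client variance, exactly two numbers per noise level are needed, if every level has at least four clients.

Second, we answer Q2 for the models in Assumption 3.2. Theorem 3.3 gives the optimal order of the perturbation-stable error for each fixed broadcast dimension at least that of the global parameter. Theorem 3.6 gives the number of bits needed for error $M^{-\gamma}$, up to an additive constant, for each fixed $\gamma\ge1/2$. The lower bounds allow unlimited uploads and computation, and the population needs no moments.

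### 1.2 Related work

**Hierarchical personalized FL.** Ozkara et al. (2022) use the one-round broadcast architecture studied here. They analyze Gaussian, Bernoulli and mixture models, including quantized and private uploads. Kim and Hospedales (2023) derive FL algorithms from hierarchical posteriors. These works construct estimators. We bound the broadcast needed by every estimator that approximates the posterior means.

**Communication lower bounds.** Bounds for distributed estimation usually constrain messages sent *to* the server (Duchi et al., 2014). In our problem, many receivers have different side information and different demands, as in index coding (Bar-Yossef et al., 2011). Bounding real-valued communication by the rank of a mixed derivative is an idea of Abelson (1980). Our use of the Borsuk–Ulam theorem follows DeVore et al. (1989).

**Exact and approximate sufficiency.** The closest classical results are the Pitman–Koopman–Darmois theorem (see Barndorff-Nielsen and Pedersen, 1968) and its specialization to location families (Ferguson, 1962). They do not give our lower bounds, because a broadcast need not determine the posterior. In our two-cluster example it is about half as long as any continuous statistic that does.

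Fisher (1925) observed that successive likelihood derivatives recover successive orders of information; see also Michel (1978) and Kato (1995). Our upper bounds use this idea with posterior moments. Hayashi and Tan (2018) show that approximate sufficiency at fixed accuracy costs $(\frac p2+o(1))\log_2M$ bits for $p$ parameters. Bansal et al. (2026) give related lower bounds for posterior summaries. Theorem 3.6 has the same coefficient $p/2$ at error $M^{-1/2}$ and determines the coefficient at every finer polynomial accuracy.

## 2 Personalization as a Broadcast Problem

### 2.1 Two-level models

Let $\lambda$ have the flat prior on a compact box $\Lambda\subset\mathbb R^p$ with nonempty interior. Independently for $m\in[M]$,
$$
\theta_m\mid\lambda\sim G_\lambda,\qquad z_m\mid\theta_m\sim\mathcal N(\theta_m,s_mI_d).
$$
The intra-client variances $s_m=\sigma_m^2>0$ are public. We consider two models.

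- **Model L (location).** Here $p=d$, $\lambda=\theta_0$, and $G_\lambda$ is a known law $G$ shifted by $\lambda$. Degenerate Gaussian laws count as Gaussian.
- **Model V (unknown variance).** Here $d=1$, $p=2$, $\lambda=(\theta_0,\tau)$, and $G_\lambda=\mathcal N(\theta_0,\tau)$. The parameter $\tau=\sigma_0^2\ge0$ is the inter-client variance.

Write $f_s(x;\lambda)$ for the density of $G_\lambda*\mathcal N(0,sI_d)$, and $\psi_s=\nabla_x\log f_s$. The posterior $\Pi_z$ of $\lambda$ has density proportional to $e^{L_z(\lambda)}$, where $L_z(\lambda)=\sum_m\log f_{s_m}(z_m;\lambda)$. We write $\Pi_zg$ for $\int g\,d\Pi_z$. By Tweedie's formula, the FL-optimal parameter is
$$
\theta_m^{\rm FL}(z)=\mathbb E[\theta_m\mid z]=\Pi_z\,h_m(z_m;\cdot),\qquad h_m(x;\lambda)=x+s_m\psi_{s_m}(x;\lambda).\tag{1}
$$

**Remark 2.1 (The Gaussian case).** In Model L with $G=\mathcal N(0,\sigma_0^2)$, the posterior depends on $z$ only through
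$$
\theta^{\rm G}=\frac{\sum_m(\sigma_0^2+s_m)^{-1}z_m}{\sum_m(\sigma_0^2+s_m)^{-1}}.
$$
This is the ideal global model of Chen et al. They define client $m$'s target under the extra postulate $\theta_m=\theta_0$, whereas we use one joint law for all clients. Both targets are functions of $(\theta^{\rm G},z_m)$.

### 2.2 Protocols and errors

The server sees $z=(z_1,\dots,z_M)$ and broadcasts $B(z)$. Client $m$ outputs $F_m(B(z),z_m)$.

- In a **$k$-number protocol**, $B$ is a continuous map to $\mathbb R^k$ and the $F_m$ are arbitrary.
- In a **$b$-bit protocol**, $B$ takes at most $2^b$ values and all maps are measurable.

Multi-round algorithms are covered by letting $B$ be the whole broadcast transcript. Define the *error* and the *stable error* by
$$
e(z)=\Big(\frac1M\sum_m|F_m(B(z),z_m)-\theta_m^{\rm FL}(z)|^2\Big)^{1/2},\qquad
e^*(z)=\sup_{\max_m|z'_m-z_m|\le M^{-1/2}}e(z').
$$
The mean of $e^2$ is the excess Bayes risk per client.

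We use $e^*$ when counting real numbers, because one continuous coordinate can encode any finite number of bits outside a set of small probability. Let $\mathbb P_a$ be the law of $z$ given $\lambda=a$. Probability statements about $e^*$ mean that the inequality holds on an event of the stated probability.

## 3 Limits of the Global Model

### 3.1 Exact personalization

Let $k^*$ be the least $k$ for which some $k$-number protocol has $e\equiv0$.

**Theorem 3.1.** *Let $d=1$ and $M\ge2$. In (a)–(c), $\Lambda=\mathbb R$ is also allowed.*

*(a) In Model L with Gaussian $G$, $k^*=1$.*

*(b) In Model L with any non-Gaussian $G$, we have $\lfloor M/2\rfloor\le k^*\le M-1$ when the $s_m$ are equal, and also for Lebesgue-almost every $(s_1,\dots,s_M)$.*

*(c) In Model L, if the $s_m$ are equal and $G$ is a mixture of two Gaussians with a common variance, possibly zero, then $k^*\le\lfloor M/2\rfloor+2$.*

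*(d) In Model V, if the $s_m$ take $q$ distinct values, each at least four times, then $k^*=2q$.*

### 3.2 Broadcasting a fixed number of real values

**Assumption 3.2.** The variances $s_1,s_2,\dots$ form a fixed sequence in a compact subinterval of $(0,\infty)$, and their empirical distributions converge weakly to a law $\nu$. One of the following holds.

- The model is L, and $G$ is non-Gaussian. If $d\ge2$, then $G$ is also rotation-invariant.
- The model is V, and $\nu$ has infinite support.

Let $\mathcal A$ be the set of exponents of all nonconstant monomials $\lambda^\alpha$ in Model L. In Model V, keep only the monomials of degree at most one in $\theta_0$. List $\mathcal A$ as $\alpha_1,\alpha_2,\dots$ so that the degrees $r_i=|\alpha_i|$ are nondecreasing.

**Theorem 3.3.** *Under Assumption 3.2, fix $k\ge p$ and $\delta\in(0,1)$. There are $c,C>0$ such that the following hold for all large $M$.*

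*(a) Some $k$-number protocol satisfies $\mathbb P_a\big(e^*\le CM^{1/2-r_{k+1}}\big)\ge1-\delta$ for every $a\in\Lambda$.*

*(b) Every $k$-number protocol satisfies $\mathbb P_a\big(e^*\ge cM^{1/2-r_{k+1}}\big)\ge1-\delta$ for every $a\in\Lambda$.*

Counting monomials gives the following rates.

| Model (under Assumption 3.2) | Broadcast dimension | Optimal stable error |
|---|---|---|
| L, $d=1$ | $k\ge1$ | $M^{-k-1/2}$ |
| L, any $d$ | $\binom{d+r}{d}-1\le k<\binom{d+r+1}{d}-1$, $r\ge1$ | $M^{-r-1/2}$ |
| V | $k\ge2$ | $M^{-\lfloor k/2\rfloor-1/2}$ |

**Remark 3.4 (Interpretation of Theorem 3.3).**

- In Model V, a global model with one or two uncertainty scalars can reach order $M^{-3/2}$ and no better.
- In Model L with $d\ge2$, for example with a spherical Student population, the order is $M^{-3/2}$ throughout $d\le k<d(d+3)/2$. Adding a trace or a diagonal covariance to the global model does not improve it. Neither do $\lfloor d/2\rfloor$ rounds that each broadcast a model and two scalars. The first improvement comes exactly at the size of a model plus a full covariance matrix.

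**Remark 3.5 (An explicit optimal rule for $k=p$).** Broadcast $\hat\lambda=\Pi_z\lambda$. With $\mathcal I(\lambda)$ the total Fisher information in $z$, let client $m$ output
$$
h_m(z_m;\hat\lambda)+\tfrac12\sum_{i,j}[\mathcal I(\hat\lambda)^{-1}]_{ij}\,\partial_{\lambda_i}\partial_{\lambda_j}h_m(z_m;\hat\lambda).
$$
Under Assumption 3.2, this rule has $e^*=O_p(M^{-3/2})$ at each fixed interior point $a$ (Appendix D).

### 3.3 Broadcasting bits

The next result requires neither continuity nor stability. For $\gamma\ge1/2$, put
$$
\beta(\gamma)=\frac p2+\sum_{i\ge1}\Big(\gamma+\frac12-r_i\Big)_+.
$$

**Theorem 3.6.** *Under Assumption 3.2, fix $\gamma\ge1/2$ and $\delta\in(0,1)$. There is a constant $C$ such that the following hold for all large $M$.*

*(a) Some protocol with at most $\beta(\gamma)\log_2M+C$ bits has $\mathbb P_a(e\le M^{-\gamma})\ge1-\delta$ for every $a\in\Lambda$.*

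*(b) Every protocol with at most $\beta(\gamma)\log_2M-C$ bits, even with shared randomness, has $\mathbb P_a(e\le M^{-\gamma})\le\delta$ for some $a\in\Lambda$.*

**Remark 3.7 (Interpretation of Theorem 3.6).** For $\gamma\le3/2$ we have $\beta(\gamma)=p\gamma$, the cost of rounding one global parameter to precision $M^{-\gamma}$. Beyond $3/2$ the cost is strictly larger. In scalar Model L it grows quadratically, since $\beta(k+\frac12)=\frac12(k^2+k+1)$.

## 4 Concluding Remarks

Among scalar location populations with equal or generic noise variances and at least four clients, only Gaussian ones admit an exact one-number global model. Under Assumption 3.2, a single global parameter still reaches stable error of order $M^{-3/2}$, and our theorems give the cost of every further polynomial improvement. These errors are distances to the Bayes estimator, so the associated excess risks are small. The lower bounds concern a *common* broadcast. A server that sends each client its own model is not subject to them.

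Two questions remain open. One is the value of $k^*$ between $\lfloor M/2\rfloor$ and $M-1$ for a general population. The other is the degree sequence for multivariate populations without rotational symmetry.

The **Appendix** contains all proofs.

# Appendix

Section A isolates the role of non-Gaussianity, and Section B proves Theorem 3.1. Section C collects estimates for typical data. Sections D and E prove the upper and lower bounds of Theorems 3.3 and 3.6.

## A. A Property of Non-Gaussian Populations

**Lemma A.1.** *Let $G$ be a non-Gaussian law on $\mathbb R^d$, rotation-invariant if $d\ge2$. Let $f$ be the density of $G*\mathcal N(0,sI_d)$ with $s>0$, and let $\ell=\log f$. Then $P(\partial)\ell\not\equiv0$ for every nonzero real polynomial $P$.*

*Proof.* Since $-C(1+|x|^2)\le\ell(x)\le C$, the function $\ell$ is a tempered distribution. Suppose $P(\partial)\ell=0$.

If $d=1$, the Fourier transform of $\ell$ is supported on the finite set $\{\xi:P(i\xi)=0\}$. If $d\ge2$, then $\ell$ is radial, so $P(O\partial)^2\ell=0$ for every orthogonal matrix $O$. The average of $P(O\xi)^2$ over $O$ is a nonzero polynomial $\tilde P(|\xi|^2)$. Thus $\tilde P(\Delta)\ell=0$, and the Fourier transform is supported on the compact set $\{\xi:\tilde P(-|\xi|^2)=0\}$.

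A distribution with compactly supported Fourier transform extends to an entire function, so $\ell$ does. The convolution formula extends $f$ to an entire function with $|f(x+iy)|\le Ce^{|y|^2/(2s)}$. Hence $f=e^\ell$ on $\mathbb C^d$, and $\operatorname{Re}\ell(\zeta)\le C(1+|\zeta|^2)$.

The Borel–Carathéodory inequality, applied on each complex line through $0$, shows that $\ell$ is a polynomial of degree at most two. So $f$ is Gaussian. Dividing characteristic functions shows that $G$ is Gaussian, a contradiction. ∎

## B. Proof of Theorem 3.1

The normalizing constant of the posterior of $(\theta_1,\dots,\theta_M)$ is a Laplace transform in the parameters $(z_m/s_m,1/s_m)_m$, up to an explicit positive factor. It is finite for all $z$ and all positive variances. This includes the case $\Lambda=\mathbb R$, because each $f_s$ is bounded and integrable. Therefore $\theta^{\rm FL}$ is real analytic in $(z,s_1,\dots,s_M)$. For $i\ne j$, differentiation and conditional independence given $\lambda$ yield
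$$
s_j\frac{\partial\theta_i^{\rm FL}}{\partial z_j}=\operatorname{Cov}(\theta_i,\theta_j\mid z)=\operatorname{Cov}_{\Pi_z}\big(h_i(z_i;\cdot),h_j(z_j;\cdot)\big).\tag{2}
$$
For $2n\le M$, let $D(z)=[\partial\theta_i^{\rm FL}/\partial z_{n+j}]_{i,j\le n}$.

**Lemma B.1.** *If $D(z)$ is nonsingular for some $z$, then $k^*\ge n$. Such a $z$ exists if $s_i=s_{n+i}$ for $i\le n$ and, for some $x_1,\dots,x_n$, the functions $1,h_1(x_1;\cdot),\dots,h_n(x_n;\cdot)$ are linearly independent on $\Lambda$.*

*Proof.* Vary $(z_{n+1},\dots,z_{2n})$ and hold the other data fixed. By the inverse function theorem, the first $n$ targets form an injective function of these variables on a small ball.

If $k<n$, the Borsuk–Ulam theorem gives two antipodal points on a sphere in that ball with the same broadcast. Clients $1,\dots,n$ then give the same outputs at both points, although their targets differ. So the protocol is not exact.

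For the second claim, take $z_i=z_{n+i}=x_i$. By (2), $D(z)$ is a positive definite covariance matrix times a positive diagonal matrix. ∎

**Part (a).** Broadcast $\theta^{\rm G}$, which determines $\Pi_z$. Each $h_m$ is affine and strictly increasing in $\lambda$, so (2) and Lemma B.1 give $k^*\ge1$.

**Part (b).** Broadcasting $(z_m-z_1)_{m\ge2}$ lets every client recover $z$. Hence $k^*\le M-1$.

Now let the variances be equal and set $n=\lfloor M/2\rfloor$. By Lemma A.1, the functions $\ell'',\dots,\ell^{(n+1)}$ are linearly independent. Fix an interior point $a$ of $\Lambda$ and choose $x_1,\dots,x_n$ with
$$
\det[\ell^{(j+1)}(x_i-a)]_{i,j\le n}\ne0.
$$
Differentiating $h_i(x_i;\lambda)=x_i+s\ell'(x_i-\lambda)$ at $a$ verifies the independence condition of Lemma B.1. Thus $\det D(z)\ne0$ for some $z$, and $k^*\ge n$.

At this $z$, the determinant is a real analytic function on $(0,\infty)^M$ that is not identically zero. It is therefore nonzero for almost every variance vector.

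**Part (c).** Let the components have means $\mu_1\ne\mu_2$ and variance $\tau$. Put $v=\tau+s$, $\kappa=(\mu_2-\mu_1)/v$ and $y=e^{-\kappa\lambda}$. For a constant $b_0>0$,
$$
f_s(x;\lambda)\propto e^{-(x-\lambda-\mu_1)^2/(2v)}(1+b_0e^{\kappa x}y).
$$
With $\bar z$ the sample mean, it follows that $\Pi_z(d\lambda)\propto P_z(y)\,\pi_{\bar z}(d\lambda)$, where
$$
P_z(y)=\prod_m(1+b_0e^{\kappa z_m}y),\qquad
\pi_{\bar z}(d\lambda)=e^{-M(\lambda-\bar z+\mu_1)^2/(2v)}1_\Lambda\,d\lambda.
$$
Also
$$
\psi_s(z_m;\lambda)=\frac{\lambda+\mu_1-z_m}{v}+\kappa g_m(y),\qquad
g_m(y)=\frac{b_0e^{\kappa z_m}y}{1+b_0e^{\kappa z_m}y}.
$$
Both $P_z$ and $g_mP_z$ are polynomials of degree at most $M\le2n+1$, where $n=\lfloor M/2\rfloor$.

The image of $\pi_{\bar z}$ under $\lambda\mapsto y$ has all moments and infinite support. Its $(n+1)$-point Gaussian quadrature has positive nodes $y_i$ and positive weights $\omega_i$, and is exact through degree $2n+1$. The ordered nodes and their weights are continuous functions of the moments, hence of $\bar z$. Therefore
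$$
\Pi_zg_m=\sum_{i=0}^n\varpi_i\,g_m(y_i),\qquad
\varpi_i=\frac{\omega_iP_z(y_i)}{\sum_j\omega_jP_z(y_j)}.
$$
The server broadcasts $\bar z$, $\Pi_z\lambda$ and $\varpi_1,\dots,\varpi_n$. Each client recovers the nodes and $\varpi_0$, and then evaluates (1).

For comparison, the complex zeros of the posterior density determine the multiset $\{z_m\}$. A continuous statistic that determines $\Pi_z$ is therefore injective on $\{z_1<\dots<z_M\}$, and has dimension at least $M$.

**Part (d).** Here $h_m(x;\lambda)=x+s_m(\theta_0-x)/(\tau+s_m)$. It suffices to broadcast the posterior means of $1/(\tau+s)$ and $\theta_0/(\tau+s)$ for each of the $q$ levels $s$.

These $2q$ functions and the constant function are linearly independent. At each level, form two pairs of clients, one with $x=0$ and one with $x=1$. After relabeling, Lemma B.1 applies with $n=2q$. ∎

## C. Estimates for Typical Data

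From now on Assumption 3.2 holds and $M$ is large. Take $N=2r_{k+1}$ for Theorem 3.3 and $N=\lceil2\gamma\rceil$ for Theorem 3.6. Constants $c,C>0$ may depend on the model, $N$, $\delta$ and previously fixed constants. They do not depend on $M$, $a$ or the protocol.

Write $w=\lambda-a$, $u=\sqrt M\,w$ and $\mathcal A_r=\{\alpha\in\mathcal A:|\alpha|\le r\}$. Put $n=|\mathcal A_N|$ and
$$
\|g\|=\max_{1\le|\alpha|\le N+1}\ \sup_\Lambda|\partial^\alpha g|.
$$
In Model L, call every smooth function on $\Lambda$ *admissible*. In Model V, require also that it be affine in $\theta_0$. The functions $h_m(x;\cdot)$ and $L_z-L_{z'}$ are admissible. For admissible $g$ and $0\le r\le N$, Taylor's theorem gives
$$
g(\lambda)=g(a)+\sum_{\alpha\in\mathcal A_r}\frac{\partial^\alpha g(a)}{\alpha!}w^\alpha+R(\lambda),\qquad|R|\le C\|g\||w|^{r+1}.\tag{3}
$$

Let $J(P,Q)=\int\log\frac{dP}{dQ}\,d(P-Q)$ be the symmetrized Kullback–Leibler divergence. Cauchy–Schwarz and the inequality $(x-y)\log(x/y)\ge2(x-y)^2/(x+y)$ give
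$$
|Pg-Qg|^2\le\tfrac12\big(P|g|^2+Q|g|^2\big)J(P,Q).\tag{4}
$$

**Lemma C.1.** *Let $W_s(x)$ be one plus the largest absolute value of a partial derivative of $\log f_s(x';\lambda)$ in $(x',\lambda)$, of order between $1$ and $N+p+2$, over $|x'-x|\le1$ and $\lambda\in\Lambda$. Uniformly over $s$ in its range and $a,\lambda\in\Lambda$,*
$$
\int W_s(x)^2f_s(x;a)\,dx\le C,\qquad
c|\lambda-a|^2\le\mathrm{KL}\big(f_s(\cdot;a)\,\|\,f_s(\cdot;\lambda)\big)\le C|\lambda-a|^2.
$$

*Proof.* In Model V, $W_s(x)\le C(1+x^2)$. In Model L, write $x=a+\vartheta+\epsilon$ with independent $\vartheta\sim G$ and $\epsilon\sim\mathcal N(0,sI_d)$. For $|v|\le\bar v:=1+\operatorname{diam}\Lambda$,
$$
\frac{f_s(x+v;a)}{f_s(x;a)}=\mathbb E\big[e^{-(2v\cdot\epsilon+|v|^2)/(2s)}\mid x\big].
$$
Let $Y=\mathbb E[e^{(\bar v+1)|\epsilon|/s}\mid x]$. The ratio is at least $c/Y$ by Jensen's inequality, and its $v$-derivatives of any fixed order are at most $CY$ in absolute value. So $W_s$ is bounded by a constant times a fixed power of $Y$. Every moment of $Y$ is bounded, again by Jensen's inequality.

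As a function of $\lambda$, the divergence has value and gradient zero at $a$. Its second derivatives are bounded by $\mathbb E_aW_s$. This gives the upper bound.

For the lower bound, the characteristic functions in the two models are
$$
e^{i\xi\cdot\lambda}\hat G(\xi)e^{-s|\xi|^2/2}\qquad\text{and}\qquad e^{i\xi\theta_0-(\tau+s)\xi^2/2}.
$$
Take $\xi$ of small fixed length, parallel to $\lambda-a$ in Model L. The values at $a$ and $\lambda$ then differ by at least $c|\lambda-a|$. This bounds the total variation distance from below, and Pinsker's inequality completes the proof. ∎

Put $\bar L_a(\lambda)=\mathbb E_a[L_z(\lambda)-L_z(a)]$. Lemma C.1 gives the first two inequalities below. The last follows from Lemma C.1 and (4), applied to each derivative of each summand:
$$
-CM|w|^2\le\bar L_a(\lambda)\le-cM|w|^2,\qquad\|\bar L_a-\bar L_{a'}\|\le CM|a-a'|.\tag{5}
$$
Define the typical set
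$$
T_K(a)=\{z:\|L_z-\bar L_a\|\le K\sqrt M\}.
$$

Call a law $Q$ on $\Lambda$ *regular at $a$* if the density of $u$ is proportional to $e^{V(u)}$ with
$$
-C(|u|+|u|^2)\le V(u)\le C|u|-c|u|^2.
$$
By (5), $\Pi_z$ is regular at $a$ whenever $z\in T_K(a)$.

The domain of $u$ contains a unit cube with a corner at $0$. So the normalizing constant of a regular law lies between positive constants, and its density is bounded below on that cube. Distinct monomials are linearly independent on the cube. Consequently,
$$
Q|w|^j\le C_jM^{-j/2}\quad(j\ge0),\qquad
\operatorname{Cov}_Q\big((u^\alpha)_{\alpha\in\mathcal A_N}\big)\succeq cI_n.\tag{6}
$$

Let $A_m(x)$ be the $d\times n$ matrix with columns $\partial_\lambda^\alpha\psi_{s_m}(x;a)/\alpha!$, for $\alpha\in\mathcal A_N$. Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that is positive exactly on the open unit ball. Let $\mathcal M_1$ contain the first $\lfloor M/2\rfloor$ clients and $\mathcal M_2$ the rest. Write $W_m=W_{s_m}(z_m)$.

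**Lemma C.2.** *For each $\delta>0$ there are $K,c>0$ such that, for every $a\in\Lambda$, the following hold on an event $\Omega_a$ with $\mathbb P_a(\Omega_a)\ge1-\delta$.*

*(i) $\sum_mW_m^2\le KM$.*

*(ii) Every $z'$ with $\max_m|z'_m-z_m|\le M^{-1/2}$ lies in $T_K(a)$.*

*(iii) $M^{-1}\sum_{m\in\mathcal M_i}\chi(z_m)A_m(z_m)^\top A_m(z_m)\succeq cI_n$ for $i=1,2$.*

*Proof.* Part (i) follows from Lemma C.1 and Markov's inequality.

For $1\le|\alpha|\le N+1+p$, independence gives $\mathbb E_a|\partial^\alpha(L_z-\bar L_a)(\lambda)|^2\le CM$. The Sobolev embedding $H^p(\Lambda)\subset C(\Lambda)$ then gives $\mathbb E_a\|L_z-\bar L_a\|^2\le CM$. Also $\|L_{z'}-L_z\|\le CM^{-1/2}\sum_mW_m$. Markov's inequality and (i) prove (ii).

The summands in (iii) are bounded and independent. Their means are $\Gamma(s_m,a)$ for a continuous matrix function $\Gamma$. Each average therefore converges in probability to $\frac12\int\Gamma(s,a)\,d\nu(s)$, uniformly in $a$. By compactness, it suffices to show that this limit is positive definite.

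Fix $v\ne0$ and consider the real analytic function
$$
x\mapsto\sum_{\alpha\in\mathcal A_N}v_\alpha\,\partial_\lambda^\alpha\psi_s(x;a)/\alpha!.
$$
We have $v^\top\Gamma(s,a)v>0$ unless this function vanishes identically. In Model L, Lemma A.1 rules that out.

In Model V, $\psi_s=(\theta_0-x)/(\tau+s)$. Writing $a=(\theta_0,\tau)$ and $y=1/(\tau+s)$, the function is $(\theta_0-x)P_1(y)+P_2(y)$. The coefficients of the polynomials $P_1,P_2$ are nonzero multiples of the distinct entries of $v$. So the function vanishes identically for only finitely many $s$. Since $\nu$ has infinite support, the limit is positive definite. ∎

## D. Proofs of the Upper Bounds

**Lemma D.1.** *Let $z,z'\in T_K(a)$, $0\le r\le N$ and $\varepsilon\ge0$. Suppose that $|\Pi_zw^\alpha-\Pi_{z'}w^\alpha|\le\varepsilon$ for all $\alpha\in\mathcal A_r$. Then every admissible $g$ satisfies*
$$
|\Pi_zg-\Pi_{z'}g|\le C\|g\|\big(\varepsilon+M^{-r-1/2}\big).
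$$

*Proof.* Let $J=J(\Pi_z,\Pi_{z'})$ and $X=M^{-(r+1)/2}\sqrt J$. Expand $g$ by (3), and bound the remainder by (4) and (6). This gives
$$
|\Pi_zg-\Pi_{z'}g|\le C\|g\|(\varepsilon+X).
$$
For $g=L_z-L_{z'}$, the left side equals $J$, and $\|g\|\le2K\sqrt M$. Hence $X^2\le CM^{-r-1/2}(\varepsilon+X)$. So either $X\le\varepsilon$ or $X\le2CM^{-r-1/2}$. ∎

**Proof of Theorem 3.3(a).** Put $r=r_{k+1}-1$. Then $r\ge1$ and $|\mathcal A_r|\le k$. The server broadcasts the continuous statistic $B(z)=(\Pi_z\lambda^\alpha)_{\alpha\in\mathcal A_r}$. It determines the corresponding moments about any center, since the monomials indexed by $\mathcal A_r\cup\{0\}$ are closed under taking divisors.

For each message $y$ attained on $\bigcup_aT_K(a)$, fix $a^y$ and $z^y\in T_K(a^y)$ with $B(z^y)=y$. Set $F_m(y,x)=\Pi_{z^y}h_m(x;\cdot)$. For other messages, output zero.

Let $z\in\Omega_a$, let $z'$ be as in Lemma C.2(ii), and put $y=B(z')$. The laws $\Pi_{z'}$ and $\Pi_{z^y}$ have the same mean, so (6) gives $|a-a^y|\le CM^{-1/2}$. By (5), both datasets lie in $T_{K'}(a)$ for a constant $K'$.

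Lemma D.1 with $\varepsilon=0$ bounds client $m$'s error at $z'$ by $CW_mM^{-r-1/2}$. Lemma C.2(i) then gives $e^*(z)\le CM^{-r-1/2}$. ∎

**Proof of Theorem 3.6(a).** Take an $M^{-1/2}$-net of $\Lambda$ with $O(M^{p/2})$ points. By (5), there is a constant $K'$ such that each $z\in\Omega_a$ lies in $T_{K'}(a')$ for some net point $a'$.

The server sends the first such $a'$. It also sends the moments $\Pi_z(\lambda-a')^\alpha$, for $\alpha\in\mathcal A_N$, rounded to multiples of $\varepsilon=c'M^{-\gamma}$. If no such net point exists, it sends a failure symbol.

As before, the clients use the posterior of a fixed dataset with the same message. On $\Omega_a$, Lemma D.1 gives $e\le C(\varepsilon+M^{-N-1/2})$. This is at most $M^{-\gamma}$ if $c'$ is small.

It remains to count the messages that occur. Fix $a'$ and the rounded moments of degree below $i$. By Lemma D.1 with $r=i-1$, each moment of degree $i$ lies in an interval of length $C(\varepsilon+M^{1/2-i})$. The number of messages is therefore at most
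$$
CM^{p/2}\prod_{i\le n}\big(1+M^{\gamma+1/2-r_i}\big)\le C'M^{\beta(\gamma)}.\qquad∎
$$

**Proof of Remark 3.5.** Fix an interior point $a$, on which constants may now depend, and let $z\in T_K(a)$. By (5) and Lemma C.1, the matrix $\mathcal I(a)=-\nabla^2\bar L_a(a)$ has eigenvalues of order $M$ and is $CM$-Lipschitz in $a$.

Let $Q$ be the Gaussian law with mean $a+\mathcal I(a)^{-1}\nabla L_z(a)$ and precision $\mathcal I(a)$, conditioned on $\Lambda$. It is regular at $a$, and its covariance is $\mathcal I(a)^{-1}$ up to an exponentially small error. Up to an additive constant,
$$
\log(d\Pi_z/dQ)=O(\sqrt M|w|^2+M|w|^3).
$$
Applying (4) and (6) to this function gives $J(\Pi_z,Q)=O(1/M)$. Applying them to the first two moments, and using $|\hat\lambda-a|\le CM^{-1/2}$, gives
$$
\operatorname{Cov}_{\Pi_z}(\lambda)=\mathcal I(\hat\lambda)^{-1}+O(M^{-3/2}).
$$
Expand (1) to second order about $\hat\lambda$. The linear term vanishes, and client $m$'s error is $O(W_mM^{-3/2})$. Lemma C.2(i)–(ii) completes the proof. ∎

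## E. Proofs of the Lower Bounds

We perturb the data in $\mathcal M_2$ and examine the outputs in $\mathcal M_1$. Choose a constant $\rho\in(0,1]$ so small that $|\chi(x)A_m(x)t|\le1$ for all $t\in\mathbb R^n$ with $|t|\le\rho$. For such $t$, define
$$
z(t)_m=\begin{cases}z_m,&m\in\mathcal M_1,\\ z_m+M^{-1/2}\chi(z_m)A_m(z_m)t,&m\in\mathcal M_2.\end{cases}
$$
For $\alpha\in\mathcal A_N$, put
$$
\eta_\alpha(t)=\frac{\partial^\alpha(L_{z(t)}-L_z)(a)}{\alpha!\sqrt M}.
$$
For any $\eta\in\mathbb R^n$, define
$$
Q_\eta(d\lambda)\propto\exp\Big(\sqrt M\sum_{\alpha\in\mathcal A_N}\eta_\alpha w^\alpha\Big)\Pi_z(d\lambda),\qquad
\Phi(\eta)=(Q_\eta w^\alpha)_{\alpha\in\mathcal A_N}.
$$

**Lemma E.1.** *Let $z\in\Omega_a$ and $|t|,|t'|\le\rho$.*

*(i) We have $c|t-t'|\le|\eta(t)-\eta(t')|\le C|t-t'|$. The image of $t\mapsto\eta(t)$ contains the open ball of radius $c\rho$ about $0$.*

*(ii) On any fixed ball of values $\eta$, the Jacobian of $\Phi$ is symmetric and satisfies*
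$$
\nabla\Phi(\eta)\succeq c\operatorname{diag}(M^{1/2-r_i})_{i\le n}.
$$

*(iii) For any protocol, $B(z(t))=B(z(t'))$ implies*
$$
|\Phi(\eta(t))-\Phi(\eta(t'))|\le C\big(e(z(t))+e(z(t'))+M^{-(N+1)/2}\big).
$$

*Proof.* (i) Differentiation gives
$$
\nabla\eta(t)=\frac1M\sum_{m\in\mathcal M_2}\chi(z_m)A_m(z(t)_m)^\top A_m(z_m).
$$
This matrix is bounded and lies within $O(M^{-1/2})$ of the matrix in Lemma C.2(iii). Integrating along a segment gives the upper bound and the inequality $\langle\eta(t)-\eta(t'),t-t'\rangle\ge c|t-t'|^2$, which gives the lower bound.

The map $\eta$ fixes $0$ and is open on $\{|t|<\rho\}$. It sends $\{|t|=\rho\}$ outside the open ball of radius $c\rho$. Its image therefore contains that ball.

(ii) The added exponent is at most $C|\eta||u|$ in absolute value, so $Q_\eta$ is regular at $a$. Now apply (6) to $\nabla\Phi=\sqrt M\operatorname{Cov}_{Q_\eta}((w^\alpha)_\alpha)$.

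(iii) Let $\mu(t)=(\Pi_{z(t)}w^\alpha)_{\alpha\in\mathcal A_N}$. By Lemma C.2(ii), $\Pi_{z(t)}$ is regular at $a$. For $m\in\mathcal M_1$, equations (1), (3) and (6) give
$$
\theta_m^{\rm FL}(z(t))=h_m(z_m;a)+s_mA_m(z_m)\mu(t)+O\big(W_mM^{-(N+1)/2}\big).
$$
These clients give the same outputs at $t$ and $t'$. Subtract the two expansions and use Lemma C.2(i) and (iii) to get
$$
|\mu(t)-\mu(t')|\le C\big(e(z(t))+e(z(t'))+M^{-(N+1)/2}\big).
$$

By (3), $\log(d\Pi_{z(t)}/dQ_{\eta(t)})$ is a constant plus a remainder $R$ with $|R|\le C\sqrt M|w|^{N+1}$. The divergence $J$ between these laws equals $\Pi_{z(t)}R-Q_{\eta(t)}R$. So (4) and (6) give $\sqrt J\le CM^{-N/2}$. A second use of (4) gives $|\mu(t)-\Phi(\eta(t))|\le CM^{-(N+1)/2}$, and likewise at $t'$. ∎

**Proof of Theorem 3.3(b).** Fix $z\in\Omega_a$. Consider the $k$-sphere of vectors $\zeta\in\mathbb R^n$ that have length $c\rho/2$ and are supported on the first $k+1$ coordinates. By Lemma E.1(i), the map $\zeta\mapsto B(z(\eta^{-1}(\zeta)))\in\mathbb R^k$ is defined and continuous on this sphere.

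The Borsuk–Ulam theorem gives a pair $\pm\zeta$ with the same broadcast. By Lemma E.1(ii),
$$
\langle\Phi(\zeta)-\Phi(-\zeta),\zeta\rangle\ge cM^{1/2-r_{k+1}}|\zeta|^2.
$$
Both perturbed datasets lie in the neighborhood that defines $e^*(z)$. Hence Lemma E.1(iii) gives
$$
cM^{1/2-r_{k+1}}\le e^*(z)+M^{-(N+1)/2}.
$$
The last term is negligible because $N=2r_{k+1}$. ∎

**Proof of Theorem 3.6(b).** Write $\beta=\beta(\gamma)$ and use Lemma C.2 with $\delta/4$. First consider a deterministic protocol with at most $2^b\le M^\beta$ messages.

*Step 1: a message serves only nearby values of $a$.* Let $\omega$ be the uniform probability on pairs $(m,x)$ with $m\in[M]$ and $|x|\le1$. The proof of Lemma C.2(iii), restricted to exponents of degree one, shows that
$$
\int|\partial_\lambda h_m(x;a)v|^2\,d\omega\ge c|v|^2.
$$
The first and second derivatives of $h_m$ are bounded on this set. So there is a fixed small box $\Lambda_0\subset\Lambda$ with the following property. For $a,a'\in\Lambda_0$, the difference $h_m(x;a)-h_m(x;a')$ has supremum at most $C|a-a'|$ and mean square at least $c|a-a'|^2$. Hence, for some $c_0>0$,
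$$
\omega\big(|h_m(x;a)-h_m(x;a')|\ge c_0|a-a'|\big)\ge c_0.\tag{7}
$$

For a constant $K_1$ chosen below, let $U(a)$ be the set of messages $y$ such that
$$
\omega\big(|F_m(y,x)-h_m(x;a)|>K_1M^{-1/2}\big)<c_0/2.
$$
By (7), $U(a)\cap U(a')\ne\emptyset$ forces $|a-a'|\le2K_1/(c_0\sqrt M)$. Let $\mathcal G$ be a grid of spacing $M^{-1/2}$ in $\Lambda_0$. Each message belongs to $U(a)$ for only $O(1)$ grid points, so
$$
\frac1{|\mathcal G|}\sum_{a\in\mathcal G}|U(a)|\le C2^bM^{-p/2}.\tag{8}
$$

*Step 2: messages outside $U(a)$ fail.* Fix $y\notin U(a)$. The densities $f_{s_m}(\cdot;a)$ are bounded below on the unit ball. So the expected number of clients with
$$
|F_m(y,z_m)-h_m(z_m;a)|>K_1M^{-1/2}
$$
is at least $c_1M$, where $c_1$ does not depend on $K_1$. By Hoeffding's inequality and a union bound, this number is at least $c_1M/2$ for all $y\notin U(a)$, except with probability $M^\beta e^{-c_1^2M/2}$.

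On $\Omega_a$, equation (6) gives $|\theta_m^{\rm FL}(z)-h_m(z_m;a)|\le CW_mM^{-1/2}$. On both events, $B(z)\notin U(a)$ therefore implies
$$
e(z)\ge\big(K_1\sqrt{c_1/2}-C\big)M^{-1/2}>M^{-\gamma},
$$
once $K_1$ is large. With $S_a=\{z:e(z)\le M^{-\gamma},\ B(z)\in U(a)\}$, we obtain
$$
\mathbb P_a(e\le M^{-\gamma})\le\mathbb P_a(S_a)+\delta/4+o(1).\tag{9}
$$

*Step 3: the perturbation changes the law of the data little.* For fixed $t$, the map $x\mapsto x+M^{-1/2}\chi(x)A_m(x)t$ is a diffeomorphism. It is the identity outside the unit ball and is within $C\rho M^{-1/2}$ of the identity in $C^1$.

Since $\log f_{s_m}(\cdot;a)$ is uniformly Lipschitz on that ball, the map changes the density of $z_m$ by a factor $1+O(\rho M^{-1/2})$. Each client thus contributes chi-square divergence $O(\rho^2/M)$. So the laws of $z$ and $z(t)$ are within $C\rho$ in total variation, with $C$ independent of $\rho$.

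Fix $\rho$ small enough that $C\rho\le\delta/4$. Draw $t$ uniformly from $\{|t|\le\rho\}$, independently of $z$. Then
$$
\mathbb P_a(S_a)\le\delta/2+\sup_{z\in\Omega_a}\mathbb P_t\big(z(t)\in S_a\big).\tag{10}
$$

*Step 4: one message covers few perturbations.* Fix $z\in\Omega_a$ and a message $y$. Let $H$ be the set of $t$ with $B(z(t))=y$ and $e(z(t))\le M^{-\gamma}$. By Lemma E.1(iii), the set $\Phi(\eta(H))$ has diameter at most $CM^{-\gamma}$.

Let $j$ be the number of indices with $r_i\le\gamma+1/2$, so that $j\le n$. Fix the last $n-j$ coordinates of $\eta$, and work inside a fixed ball containing the image of $t\mapsto\eta(t)$. By Lemma E.1(ii), the first $j$ coordinates of $\Phi$ form a strictly monotone, hence injective, function of the first $j$ coordinates of $\eta$. Its Jacobian determinant is at least $c\prod_{i\le j}M^{1/2-r_i}$.

A change of variables, Fubini's theorem and Lemma E.1(i) give
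$$
\operatorname{vol}(H)\le C\operatorname{vol}(\eta(H))\le C'\prod_{i\le j}M^{r_i-1/2-\gamma}=C'M^{p/2-\beta}.
$$
Summing over $y\in U(a)$ gives $\mathbb P_t(z(t)\in S_a)\le C|U(a)|M^{p/2-\beta}$. Together with (8)–(10), this yields
$$
\frac1{|\mathcal G|}\sum_{a\in\mathcal G}\mathbb P_a(e\le M^{-\gamma})\le\frac{3\delta}4+o(1)+C2^bM^{-\beta}.
$$

The grid, the constant and the $o(1)$ term do not depend on the protocol. Conditioning on the random seed therefore extends the bound to randomized protocols. If $b\le\beta\log_2M-C''$ for a large enough constant $C''$, the right side is at most $\delta$. Some grid point then has success probability at most $\delta$. ∎
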